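# Impact of Channelization on Braess's Paradox in Spectrum Sharing Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—** When service providers (SPs) with partially overlapping coverage share a band, adding bandwidth can lower revenue, consumer surplus, and social welfare. This paradox was found in a Cournot model that treats the band as a single channel. We ask whether it survives when the band is divided into channels that every SP may use. We assume linear demand and latency, and study the equilibria that serve the most customers. With one channel and $n\ge2$ SPs, the worst-case factor by which added bandwidth lowers welfare is exactly $(3n+1)/4$. With two SPs and at least two channels, the single-channel equilibrium is unstable whenever the overlapping area is served. With two SPs and arbitrarily fine channels, fractional frequency reuse arises without any agreement, and the paradox disappears: for all market sizes, added bandwidth harms no customer and neither SP. With more SPs the paradox can return, but under fine channelization consumers keep at least $12-8\sqrt2\approx68.6\%$ of their total surplus for every coverage pattern.

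## I. Introduction

Shared bands are usually divided into channels, as in WiFi. Market models tend to ignore this division, and with common coverage and linear latency this is harmless, since open-access sub-bands can be pooled into one band [3, Sec. 2.1].

Mu, Xie, Kadota, and Berry [1] introduced a model in which two SPs have partially overlapping coverage, again on one pooled band. Their numerical examples show a Braess's paradox. As bandwidth grows, the SPs enter the overlapping area and congest each other's dedicated areas, and both revenue and consumer surplus can fall.

Once coverage areas differ, however, it matters which customers share a channel. The two dedicated areas can use the same channel without interfering, while a customer in the overlap interferes with both. We therefore let each SP choose the channels on which it serves each area. All channels are identical and open to every SP. The game can have several equilibria, and we focus on the *maximal* ones, which serve the most customers. Our results are the following:

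- On one channel, with $n\ge 2$ SPs and any coverage, added bandwidth can divide welfare at a maximal equilibrium by at most $(3n+1)/4$, and total revenue by at most $(n+1)/2$. Both factors are tight. Consumer surplus can fall by an unbounded factor.
- With two SPs and at least two channels, the equilibrium of [1] is unstable whenever the overlap is served.
- With two SPs and arbitrarily fine channels, we determine the maximal equilibrium outcome for all market sizes. Each customer's surplus and each SP's revenue is nondecreasing in the bandwidth. With $N$ channels, the worst-case welfare factor, which is $7/4$ for $N=1$, is $1+O(N^{-1/2})$.
- With fine channels, any number of SPs, and any coverage, consumer surplus at a maximal equilibrium falls by less than one third. The two-SP result does not extend in full: an SP can lose revenue when $n\ge3$, and welfare can fall when $n\ge11$.

Among related work, the closest papers are [1] and its sequel [2], which compares ways for SPs with overlapping coverage to coordinate. Here the SPs make no agreement. A Braess's paradox under price competition with common coverage appears in [4]. Our worst-case viewpoint follows [5], which gives tight bounds for demand shocks in multimarket Cournot games without congestion externalities. Selecting equilibria by maximizing a potential goes back to [6].

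On the engineering side, selfish sub-band allocation by base stations is known to produce fractional frequency reuse [7]. It is also known that dividing a band finely convexifies spectrum allocation problems [8], [9], and we borrow this idea. Those works do not consider competition for customers.

## II. Market Model

There are $n$ SPs, each with one access point (AP). A *sub-market* is indexed by the set $S$ of SPs that cover it and has size $m^S>0$. Any family of nonempty sets may occur. We do not normalize the total size, since scaling all sizes and the bandwidth simply scales all outcomes.

The band $[0,W]$ is divided into $N$ channels of equal width. For each $S\ni i$, SP $i$ chooses a density $u_i^S(f)\ge0$ of customers per unit bandwidth, constant on each channel. Under *fine channelization*, written $N=\infty$, any step function of the frequency $f$ is allowed. Let
$$x_i^S=\int_0^W u_i^S\,df,\qquad X^S=\sum_{i\in S}x_i^S,\qquad Y=\sum_S X^S,\qquad y_i(f)=\sum_{S\ni i}u_i^S(f).$$

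Customers on the same channel interfere if they are within range of a common AP. The delivered price and latency cost are
$$p_d^S=1-\frac{X^S}{m^S},\qquad l^S(f)=\sum_{T:\,T\cap S\ne\emptyset}\ \sum_{j\in T}u_j^T(f).\tag{1}$$
Revenue and consumer surplus are
$$R_i=\sum_{S\ni i}\int_0^W u_i^S\,(p_d^S-l^S)\,df,\qquad CS^S=\frac{(X^S)^2}{2m^S}.\tag{2}$$
We write $R$ and $CS$ for their totals, and $SW=R+CS$ for social welfare. For $n=2$ and $N=1$ this is the model of [1]. We omit the constraints $X^S\le m^S$. They never bind at an equilibrium, because the service price in a full sub-market is negative.

The game has the exact potential
$$\Phi(u)=Y-G(x)-\int_0^W H(u(f))\,df,\tag{3}$$
where
$$G(x)=\sum_S\frac{(X^S)^2+\sum_i(x_i^S)^2}{2m^S},\qquad H(u)=\frac12\sum_{i,S}u_i^Sl^S+\frac12\sum_i y_i^2\ \ge\ \sum_i y_i^2.$$
Each $R_i$ is concave in SP $i$'s own strategy. Hence a profile is a Nash equilibrium exactly when
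$$\frac{X^S+x_i^S}{m^S}+l^S(f)+y_i(f)\ge1,\quad\text{with equality where }u_i^S(f)>0.\tag{4}$$

Define
$$P=\sum_S\frac{(X^S)^2}{m^S},\quad Q=\sum_{i,S}\frac{(x_i^S)^2}{m^S},\quad L=\int\sum_{i,S}u_i^Sl^S,\quad V=\int\sum_i y_i^2.$$
Multiplying (4) by $u_i^S$, integrating, and summing shows that every equilibrium satisfies $R_i=\sum_S (x_i^S)^2/m^S+\int y_i^2$ and
$$Y=P+Q+L+V=2\Phi,\qquad R=Q+V,\qquad CS=P/2.\tag{5}$$
Since $Q\le P\le nQ$ and $V\le L\le nV$, it follows that
$$\frac{Y}{n+1}\le R\le\frac Y2,\qquad SW\le Y.\tag{6}$$

A *maximal equilibrium* is a maximizer of $\Phi$. One exists for finite $N$ by coercivity, and for $N=\infty$ by Theorem 8. By (5), these are exactly the equilibria that serve the most customers.

For two SPs we use lighter notation. The dedicated areas have sizes $m_1,m_2$, and the overlap has size $m_0$. SP $i$ serves $a_i$ dedicated customers and $b_i$ overlap customers, with densities $\alpha_i$ and $\beta_i$. Then
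$$G=\frac{a_1^2}{m_1}+\frac{a_2^2}{m_2}+\frac{b_1^2+b_1b_2+b_2^2}{m_0},\qquad H=y_1^2+y_2^2+J,\qquad J=\alpha_1\beta_2+\beta_1\beta_2+\beta_1\alpha_2.$$
The total latency cost of SP $i$'s customers is $\int(y_i^2+J)$. With $I=\int J$, condition (4) gives
$$2R_i=a_i+b_i-\frac{b_1b_2}{m_0}-I\quad\text{at every equilibrium.}\tag{7}$$

## III. Main Results

We begin by measuring the paradox on one channel. We then find the equilibrium of the channelized two-SP market, examine its dependence on the bandwidth, and finally consider more SPs. A prime marks an outcome at bandwidth $W'$.

### A. A Single Channel

**Theorem 1** (Worst-case loss). *Let $N=1$, $n\ge2$, and $W\le W'$. For any sub-markets and any maximal equilibria at these bandwidths,*
$$Y\le Y',\qquad R\le\frac{n+1}{2}R',\qquad SW\le\frac{3n+1}{4}SW'.$$
*Both factors are best possible and $CS/CS'$ is unbounded, even when the equilibria are unique and $W'/W$ is arbitrarily close to $1$.*

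*Proof.* For fixed $x$, the potential $Y-G(x)-H(x)/W$ is nondecreasing in $W$. So $Y\le Y'$ by (5), and the revenue bound follows from (6).

On one channel, $V\le L\le Y^2/W\le nV$. In particular $Y\ge 2V\ge 2Y^2/(nW)$, so $Y\le nW/2$. Using $Q\le P$,
$$SW\le\tfrac34(P+Q)+V\le\tfrac34Y-\tfrac12V\le\tfrac34Y-\frac{Y^2}{2nW'}.$$
The last expression increases on $[0,nW'/2]$, so we may replace $Y$ by $Y'$. With $t=Y'/W'$,
$$SW\le Y'\Big(\frac34-\frac t{2n}\Big).$$
At $W'$ we have the two lower bounds
$$SW'\ge V'\ge Y'\,\frac tn,\qquad SW'\ge\frac{Y'-L'+V'}2\ge Y'\,\frac{1-t+t/n}{2}.$$
If $t\ge n/(n+1)$, the first gives $SW/SW'\le 3n/(4t)-1/2\le(3n+1)/4$. For smaller $t$ the second suffices, because
$$\frac{3n+1}{8}\Big(1-t+\frac tn\Big)-\Big(\frac34-\frac t{2n}\Big)$$
is affine in $t$, positive at $0$, and zero at $n/(n+1)$.

For tightness, consider the *common-overlap market*. Each SP has a dedicated area of size $m$, and one further sub-market of size $m_0$ is covered by all SPs. With dedicated quantities $a_i$ and overlap quantities $b_i$, the form $2WG+2H$ equals
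$$\Big(\frac{2W}m+1\Big)\sum a_i^2-\Big(\sum a_i\Big)^2+Y^2+\sum(a_i+b_i)^2+\frac W{m_0}\Big[\Big(\sum b_i\Big)^2+\sum b_i^2\Big].$$
This is positive definite for $W\ge(n-1)m/2$, so the equilibrium is then unique. It is the symmetric solution of (4), given by
$$\Big(\frac{2W}m+1-n\Big)a=\frac{(n+1)W}{m_0}\,b,\qquad \frac b{m_0}+\frac{a+b}W=\frac1{n+1}.$$
At $W=(n-1)m/2$ we get $b=0$ and $a=W/(n+1)$. Thus
$$R=\frac{nW}{2(n+1)},\qquad CS=\frac{n(n-1)W}{4(n+1)^2},\qquad SW=\frac{n(3n+1)W}{4(n+1)^2}.$$
Fix $W'>W$ and let $m_0\to\infty$. Then $a'\to0$ and $b'\to W'/(n+1)$, so $CS'\to0$ and $R'\to nW'/(n+1)^2$. Letting $W'\downarrow W$ completes the proof. ∎

In the market of [1], an arbitrarily small increase in bandwidth can therefore destroy almost $3/7$ of the welfare and almost all of the consumer surplus.

### B. Equilibrium with Several Channels

By (4), a single-channel equilibrium remains an equilibrium when its traffic is spread evenly over several channels. We call this the *pooled* equilibrium.

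**Theorem 2** (Instability of pooling). *Let $n=2$ and $2\le N\le\infty$. If the pooled equilibrium serves the overlap, then there are profiles arbitrarily close to it with strictly larger $R_1$, $R_2$, and $\Phi$. It is therefore not maximal, and no sequence of unilateral improvements from such a profile converges back to it.*

*Proof.* First, $a_1>0$. Otherwise (4) gives $2b_1+b_2\ge W$. This violates the equality in (4) for $b_1$ if $b_1>0$, and the one for $b_2$ if $b_1=0$. Likewise $a_2>0$.

By symmetry, suppose $b_1>0$. Take two channels of width $w$. Add $\epsilon(1,-1,\tfrac12)$ to $(\alpha_1,\beta_1,\alpha_2)$ on one and subtract it on the other. The quantities do not change, and the terms linear in $\epsilon$ cancel. In this direction, the forms $y_1^2$, $y_2^2$, and $J$ take the values $0$, $\tfrac14$, and $-\tfrac12$. So $R_1$ rises by $w\epsilon^2$, while $R_2$ and $\Phi$ rise by $w\epsilon^2/2$. Unilateral improvements never lower $\Phi$. ∎

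We next find the maximal equilibria for $N=\infty$. Label the SPs so that $m_1\ge m_2$. For $r>0$, define
$$z_i=\frac{m_i}{m_i+r},\qquad \nu=\frac{\sqrt3}2\sqrt{z_1^2+z_2^2},\qquad s(r)=m_0\Big(\frac1\nu-1\Big)^+.\tag{8}$$
Both $s(r)$ and $z_1/z_2$ are nondecreasing in $r$. If $m_1>\sqrt3\,m_2$, then $z_1/z_2=\sqrt3$ at the single point
$$r^*=\frac{(\sqrt3-1)m_1m_2}{m_1-\sqrt3\,m_2},$$
and we set $W^*=r^*+s(r^*)$. Otherwise we set $W^*=\infty$.

**Theorem 3** (Fractional frequency reuse). *Let $n=2$ and $N=\infty$. All maximal equilibria have the same quantities and revenues. One of them consists of a reuse band of width $r$, carrying only dedicated customers of both SPs, and a contention band of width $s=W-r$, carrying all overlap customers.*

*If $W\le W^*$, then $r$ is the solution of $r+s(r)=W$, and*
$$a_i=\frac{m_i(1-z_i)}2,\qquad b_1=b_2=\frac{m_0(1-\nu)^+}3,\qquad R_i=\frac{a_i}2+\frac{b_i}3.\tag{9}$$

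*If $W>W^*$, the contention band also carries dedicated customers of SP 1, and the quantities are the unique maximizer over $x\ge0$ of*
$$Y-G(x)-\frac{(2a_1+2b_1+b_2)^2+(2a_2+\sqrt3\,b_2)^2}{4W}.\tag{10}$$

*Proof.* The difficulty is that $H$ is not convex. We bound it below by the squared length of a vector in the plane, and then build a profile at which the bound is exact.

Let $e(\theta)$ be the unit vector at angle $\theta$. For $0^\circ\le\varphi\le15^\circ$, define the linear map
$$v(u)=\alpha_1e(0^\circ)+\beta_1e(\varphi)+\beta_2e(\varphi+60^\circ)+\alpha_2e(90^\circ).$$
Expanding gives $H=\|v\|^2+E$, where
$$\begin{aligned}E={}&(2-2\cos\varphi)\,\alpha_1\beta_1+\big(1-2\cos(\varphi+60^\circ)\big)\alpha_1\beta_2\\&+(1-2\sin\varphi)\,\beta_1\alpha_2+\big(2-2\cos(30^\circ-\varphi)\big)\alpha_2\beta_2.\end{aligned}\tag{11}$$
All four coefficients are nonnegative, and the last two exceed $0.06$.

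**Lemma 4.** *Let $z\in\mathbb R^2$ and $F(x)=Y-G(x)-z\cdot v(x)$. Suppose a profile $u^*$ has $v=z/2$ and $E=0$ at every frequency, and its quantities $x^*$ maximize $F$ over $x\ge0$. Let $\kappa\ge0$ satisfy $\partial F/\partial b_i(x^*)\le-\kappa$ for $i=1,2$. Then every profile $u$ satisfies*
$$\Phi(u^*)-\Phi(u)\ \ge\ G(x-x^*)+\kappa(b_1+b_2)+\int\big(\|v(u)-z/2\|^2+E(u)\big)\,df.\tag{12}$$

*Proof.* We have
$$\Phi(u)=F(x)+W\|z\|^2/4-\int\big(\|v(u)-z/2\|^2+E(u)\big).$$
Optimality gives $\nabla F(x^*)\le0$ and $\nabla F(x^*)\cdot x^*=0$. Hence
$$F(x^*)-F(x)=G(x-x^*)-\nabla F(x^*)\cdot x\ge G(x-x^*)+\kappa(b_1+b_2).\qquad∎$$

We now construct $u^*$. On the reuse band, put $\alpha_i=z_i/2$ and $\beta_i=0$, so that $v=z/2$ and $E=0$. On the contention band, SP $i$ will have total density $\sigma_i$, where
$$\sigma_1e(\varphi)+\sigma_2e(\varphi+60^\circ)=z/2.\tag{13}$$

*Case $W\le W^*$:* Take $z$ from (8). Since $1\le z_1/z_2\le\sqrt3$, its angle is $\varphi+30^\circ$ for some $\varphi\in[0^\circ,15^\circ]$. On the contention band, put $\alpha_i=0$ and $\beta_i=\sigma_i=\nu/3$. Then (13) holds and $E=0$.

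The quantities $a_i=rz_i/2$ and $b_i=s\nu/3$ agree with (9). They satisfy
$$\frac{\partial F}{\partial a_i}=1-\frac{2a_i}{m_i}-z_i=0,\qquad \frac{\partial F}{\partial b_i}=1-\frac{3b_i}{m_0}-\nu=-(\nu-1)^+.$$
So Lemma 4 applies with $\kappa=(\nu-1)^+$. The revenues follow from (7), with $I=b_2\nu/3$.

*Case $W>W^*$:* Take $\varphi=0$. Let $x$ maximize (10), which equals $Y-G-\|v(x)\|^2/W$. In this case define $z=2v(x)/W$, that is,
$$Wz_1=2a_1+2b_1+b_2,\qquad Wz_2=2a_2+\sqrt3\,b_2.\tag{14}$$
The optimality conditions are
$$1-\frac{2a_i}{m_i}\le z_i,\qquad 1-\frac{2b_1+b_2}{m_0}\le z_1,\qquad 1-\frac{b_1+2b_2}{m_0}\le\frac{z_1+\sqrt3z_2}2,\tag{15}$$
with equality when $a_i$, $b_1$, or $b_2$, respectively, is positive. They also say that $x$ maximizes $F$.

Assume for now that $z_1\ge\sqrt3z_2$. Then $z_1<1$. Otherwise $a_1=b_1=0$, and (14) would give $z_1\le z_2/\sqrt3\le z_1/3$. All right sides in (15) are therefore below $1$, so $a_1$, $a_2$, and $b_1+b_2$ are positive. Comparing the last two conditions gives $b_2\ge b_1$, with equality if $z_1=\sqrt3z_2$. Set
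$$\sigma_2=\frac{z_2}{\sqrt3},\qquad \sigma_1=\frac{z_1-\sigma_2}2\ge\sigma_2,\qquad r=\frac{2a_2}{z_2},\qquad s=\frac{b_2}{\sigma_2}.\tag{16}$$
Then (13) holds, and $r+s=W$ by (14). On the contention band, put
$$\beta_2=\sigma_2,\qquad \alpha_2=0,\qquad \beta_1=b_1/s\le\sigma_2,\qquad \alpha_1=\sigma_1-\beta_1\ge 0.$$
SP 1 then serves $rz_1/2+s\sigma_1-b_1=(Wz_1-b_2)/2-b_1=a_1$ dedicated customers. The profile thus has quantities $x$. Also $E=0$, since the first two coefficients in (11) vanish. Lemma 4 applies with $\kappa=0$.

It remains to justify the assumption. When all four quantities are positive, (14) and (15) give
$$z_1=\frac{m_1+m_0}{m_1+m_0+W},\qquad z_2=\frac{m_2+m_0/\sqrt3}{m_2+m_0+W}.\tag{17}$$
The maximizer of (10) is continuous in $W$. At $W^*$ it is the solution from the first case, where $\varphi=0$ and $\nu=z_1<1$, so all four quantities are positive. Hence (17) holds just above $W^*$, and there $z_1/z_2$ increases strictly because $m_1>m_2$.

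Suppose $z_1=\sqrt3z_2$ at some later bandwidth. The construction above then has $b_1=b_2$ and $\sigma_1=\sigma_2=z_1/3$, so $a_i=rz_i/2$. The equalities in (15) now give (8), which forces $r=r^*$ and $W=W^*$, a contradiction. Thus $z_1>\sqrt3z_2$ for all $W>W^*$.

In both cases, (12) shows that $u^*$ is maximal. Since $G$ is positive definite, it also shows that the quantities are unique. For the revenues we need one more estimate.

**Lemma 5.** *In both cases, $|J(u)-\sigma_1\beta_2|\le K_0\big(\beta_2\|v(u)-z/2\|+E(u)\big)$ for all $u\ge0$, where $K_0$ is an absolute constant.*

*Proof.* Project $v-z/2$ onto $e=e(\varphi-30^\circ)$, use (13), and multiply by $\beta_2$. This gives
$$\begin{aligned}\cos30^\circ\,\beta_2(\alpha_1+\beta_1-\sigma_1)={}&\beta_2\,(v-z/2)\cdot e+\sin(30^\circ-\varphi)\,\alpha_2\beta_2\\&-\big(\cos(30^\circ-\varphi)-\cos30^\circ\big)\alpha_1\beta_2.\end{aligned}$$
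We have $0\le\cos(30^\circ-\varphi)-\cos30^\circ\le1-2\cos(\varphi+60^\circ)$, since both expressions vanish at $\varphi=0$ and the second has the larger derivative. By (11), the last two terms are therefore $O(E)$, and so is $\beta_1\alpha_2$. Finally, $J-\sigma_1\beta_2=\beta_2(\alpha_1+\beta_1-\sigma_1)+\beta_1\alpha_2$. ∎

By (12) and Lemma 5, every maximal equilibrium has
$$I=\sigma_1b_2.\tag{18}$$
Equation (7) then determines both revenues. ∎

### C. Effect of Additional Bandwidth

**Theorem 6** (No paradox). *Let $n=2$ and $N=\infty$. For all $m_0,m_1,m_2>0$, the maximal equilibrium values of $a_1$, $a_2$, $b_1+b_2$, $R_1$, and $R_2$ are nondecreasing in $W$. In particular, added bandwidth raises no delivered price, so it harms no customer.*

Below $W^*$, the reason is that the overlap is served entirely out of new bandwidth. Above $W^*$, the two bands interact through SP 1's dedicated area, and more care is needed.

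*Proof.* For $W\le W^*$, the width $r$ increases with $W$, and the claim follows from (8) and (9).

For $W\ge W^*$, the outcome is continuous and piecewise rational in $W$. It suffices to check derivatives, which we denote by dots. We use $a_i=m_i(1-z_i)/2$ and the following consequences of (16):
$$\sigma_2\le z_1/3\le1/3,\qquad \sigma_2\le\sigma_1\le1/2,\qquad b_2\le W\sigma_2.$$

*Case $b_1>0$:* By (17), both $z_i$ decrease. Hence $a_1$ and $a_2$ increase, and by (15) so do $b_1+b_2$ and $b_2=m_0(1-\sqrt3z_2)/3$.

Equations (15) and (16) give $b_1/m_0+\sigma_1=1/3$. By (7), (14), and (18),
$$2R_2=a_2+\tfrac23b_2,\qquad 2R_1=\tfrac12Wz_1-\tfrac56b_2.$$
So $R_2$ increases. By (17), the derivative of $Wz_1$ is $z_1^2$, and $\dot b_2\le z_2^2\le z_1^2/3$. Thus $2\dot R_1\ge(\tfrac12-\tfrac5{18})z_1^2>0$.

*Case $b_1=0$:* Now
$$(W+m_1)z_1=m_1+b_2,\qquad (W+m_2)z_2=m_2+\sqrt3\,b_2,\qquad b_2=\frac{m_0}4\big(2-z_1-\sqrt3z_2\big).\tag{19}$$
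Writing $\eta_i=-\dot z_i$ and differentiating,
$$\eta_1=\frac{z_1-\dot b_2}{W+m_1},\qquad \eta_2=\frac{\sqrt3(\sigma_2-\dot b_2)}{W+m_2},\qquad \dot b_2=\frac{m_0}4\big(\eta_1+\sqrt3\eta_2\big).\tag{20}$$
These equations are incompatible with $\dot b_2\le0$.

We claim that $\dot b_2<\sigma_2$. The condition for $b_1=0$ in (15) reads $m_0(1-z_1)\le b_2$. With (19), this gives
$$\frac{m_0}{W+m_1}=\frac{m_0(1-z_1)}{W-b_2}\le\frac{b_2}{W-b_2}\le\frac32\sigma_2.$$
If $\dot b_2\ge\sigma_2$, then $\eta_2\le0$, and (20) gives $\dot b_2\le m_0\eta_1/4\le\tfrac38\sigma_2$, a contradiction. So $0<\dot b_2<\sigma_2$ and $\eta_1,\eta_2>0$. All three quantities increase.

For the revenues, (7) gives $2R_1=a_1-I$ and $2R_2=a_2+b_2-I$. By (16) and (18),
$$\dot I\le\sigma_1\dot b_2+\tau,\qquad\text{where }\tau=\frac{b_2\eta_2}{2\sqrt3}.$$
Since $b_2\le m_0/2$ and $\dot b_2\ge\sqrt3m_0\eta_2/4$, we have $\tau\le\dot b_2/3$. Thus $\dot I\le\tfrac56\dot b_2$, and $R_2$ increases.

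Since $b_2\le W\sigma_2$, (20) also gives $\tau\le\sigma_2(\sigma_2-\dot b_2)/2\le\sigma_1(\sigma_2-\dot b_2)$. Hence
$$\dot I\le\sigma_1\sigma_2=\tfrac12\sigma_2(z_1-\sigma_2)\le z_1^2/9.$$
By (19), $m_1/(W+m_1)\ge z_1-\sigma_2\ge2z_1/3$, and so
$$\dot a_1=\frac12\cdot\frac{m_1}{W+m_1}\,(z_1-\dot b_2)\ge\frac{2z_1^2}9.$$
Therefore $R_1$ increases as well. ∎

An actual band has finitely many channels. The next result shows that Theorem 6 then holds approximately, uniformly in the market sizes.

**Theorem 7** (Finitely many channels). *Let $n=2$. There is an absolute constant $K$ such that the following hold at maximal equilibria, for all sizes and bandwidths.*

1. *With $N$ channels, each $R_i$ and each $CS^S$ is within $K\,SW^*/\sqrt N$ of its value for $N=\infty$, where $SW^*$ is the welfare for $N=\infty$.*
2. *If bandwidths $W\le W'$ are divided into $N\le N'$ channels, then $SW\le(1+K/\sqrt N)\,SW'$.*

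*Proof.* Let $u$ be maximal with $N$ channels. Let stars denote the equilibrium of Theorem 3, and put $\Delta=\Phi(u^*)-\Phi(u)\ge0$. By (5), $Y\le Y^*$.

Shrink both bands of $u^*$ by the factor $t=1-1/N$, keeping the densities. The potential is then at least $t\Phi(u^*)$. Rounded up to whole channels, the two bands need at most $N$ channels, and spreading their traffic over the rounded widths does not lower $\Phi$. Hence $\Delta\le Y^*/(2N)$.

Put $\epsilon=Y^*/\sqrt N$, so that $\Delta$ and $\sqrt{Y^*\Delta}$ are $O(\epsilon)$. All implied constants below are absolute. Let $\delta$ denote a difference between $u$ and $u^*$. By (12),
$$|\delta X^S|,\ |\delta x_i^S|\le\sqrt{2m^S\Delta},\qquad \|v(\delta x)\|\le\sqrt{W\Delta},\qquad \kappa(b_1+b_2)\le\Delta.\tag{21}$$
Both equilibria have $(X^S)^2/m^S\le Y^*$. So $\delta CS^S$ and $\delta(b_1b_2/m_0)$ are $O(\epsilon)$. Since $\int\beta_2^2\le V\le Y^*$, Lemma 5, (12), and the Cauchy–Schwarz inequality give $I-\sigma_1b_2=O(\epsilon)$. By (7), it remains to show that $\delta a_1+\delta b_1$, $\delta a_2$, and $\delta b_2$ are $O(\epsilon)$.

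Evaluating $\Phi$ when one SP serves one sub-market gives
$$Y^*\ge\frac{Wm^S}{2(W+m^S)}\ge\tfrac14\min(W,m^S)\quad\text{for each }S.$$
If $W$ is at least every size, the first bound in (21) is enough. Otherwise $W\le4Y^*$, so $v(\delta x)=O(\epsilon)$, and there are two cases.

*Case $m_2\ge10W$:* Here $W<W^*$, because $r^*>(\sqrt3-1)m_2$ whenever $W^*$ is finite. Also $z_i\ge10/11$, so $\kappa>0.1$. Thus $b_i^*=0$ and $b_i=O(\epsilon)$. The bound on $v(\delta x)$ then gives $\delta a_1,\delta a_2=O(\epsilon)$.

*Case $m_2<10W$:* Here $\delta a_2=O(\epsilon)$ by (21). Write $e(0^\circ)=c_1e(\varphi)-c_2e(\varphi+60^\circ)$, where $c_1-1$ and $c_2$ are nonnegative and $O(\sin\varphi)$. The bound on $v(\delta x)$ gives
$$c_1\delta a_1+\delta b_1=O(\epsilon),\qquad \delta b_2-c_2\delta a_1=O(\epsilon).\tag{22}$$
It suffices to show that $|\delta a_1|\sin\varphi=O(\epsilon)$, and we may assume $\varphi>0$. Then $W<W^*$ and $z_1=\nu(\cos\varphi-\sin\varphi/\sqrt3)$. Since $\nu\le1+\kappa$,
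$$\sin\varphi\le\sqrt3\,(1-z_1+\kappa).$$
By (9) and (21), $(1-z_1)|\delta a_1|\le\sqrt{4a_1^*\Delta}=O(\epsilon)$. If $\kappa>0$, then $b_1^*=0$, and (21), (22), and $\kappa\le1$ give $\kappa|\delta a_1|\le\kappa b_1+O(\epsilon)=O(\epsilon)$.

Since $Y^*\le3SW^*$ by (6), this proves part 1. For $N$ above an absolute threshold, part 2 follows from part 1 and Theorem 6. For the remaining $N$, we only need $SW/SW'$ to be bounded. Theorem 1 covers $N'=1$. For $N'\ge2$, the bound on $\Delta$ gives $Y'\ge Y/2$, so $SW\le6SW'$ by (6). ∎

### D. More Than Two SPs

On one channel, consumers can lose almost all of their surplus. Fine channelization rules this out for every coverage pattern.

**Theorem 8** (Arbitrary coverage). *Let $N=\infty$. For any $n$ and any sub-markets, maximal equilibria exist and all have the same quantities. For $W\le W'$, they satisfy*
$$CS'\ge(12-8\sqrt2)\,CS.$$

*Proof.* Let $\mathcal C$ be the convex hull of the compact set $\{u\ge0:H(u)\le1\}$. Define $g(x)=\min\{t\ge0:x\in t\mathcal C\}$ for $x\ge0$. This function is finite, sublinear, and lower semicontinuous, and $g^2\le H$. Jensen's inequality gives $\int H\ge g(x)^2/W$.

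This bound is attained. Write $x=g(x)\sum_jt_ju^{(j)}$, where the sum is a finite convex combination and $H(u^{(j)})\le1$. Then use the density $g(x)u^{(j)}/W$ on a band of width $t_jW$. Maximizing $\Phi$ thus amounts to maximizing the strictly concave function $Y-G(x)-g(x)^2/W$, which has a unique maximizer.

At this maximizer, put $\mu=\mathbf 1-\nabla G(x)$ and $\lambda=2g(x)/W$. Optimality and sublinearity give $\mu\cdot q\le\lambda g(q)$ for all $q\ge0$. Scaling $x$ gives equality at $q=x$. Using the same facts at $W'$,
$$(\mu-\mu')\cdot x\ge(\lambda-\lambda')g(x),\qquad (\mu-\mu')\cdot x'\le(\lambda-\lambda')g(x').$$
Since $G$ is convex,
$$0\le(\mu-\mu')\cdot(x'-x)\le(\lambda-\lambda')\big(g(x')-g(x)\big).$$
If $\lambda'>\lambda$, then $g(x')>g(x)$ and the right side is negative. Hence $\lambda'\le\lambda$, and so $(\mu-\mu')\cdot x\ge0$. By the Cauchy–Schwarz inequality and $Q'\le P'$,
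$$P+Q=\nabla G(x)\cdot x\le\nabla G(x')\cdot x\le\sqrt{PP'}+\sqrt{QQ'}\le\big(\sqrt P+\sqrt Q\big)\sqrt{P'}.$$
With $h=\sqrt{Q/P}$, we obtain $\sqrt{P'/P}\ge(1+h^2)/(1+h)\ge2\sqrt2-2$. Squaring proves the claim. ∎

The markets that give the worst case in Theorem 1 lose the paradox entirely.

**Theorem 9** (Common overlap). *In the common-overlap market with $n\ge2$ and $N=\infty$, every $X^S$ and every $R_i$ at a maximal equilibrium is nondecreasing in $W$.*

*Proof.* Let $\alpha$ and $\beta$ be the total dedicated and overlap densities. Then
$$\begin{aligned}2H&=\sum_i\alpha_i^2+2\alpha\beta+\beta^2+\sum_i(\alpha_i+\beta_i)^2\\&\ge\tfrac2n\alpha^2+\tfrac{n+1}n(2\alpha\beta+\beta^2)\ \ge\ \Big(\sqrt{\tfrac2n}\,\alpha+\sqrt{\tfrac{n+1}n}\,\beta\Big)^2.\end{aligned}$$
Equality holds throughout exactly when all SPs have the same densities and $\alpha\beta=0$.

Fix the total dedicated and overlap quantities. A symmetric profile with one dedicated band and one overlap band, sized so that the last expression is constant in $f$, minimizes both $G$ and $\int H$. Every maximizer of $\Phi$ therefore has this form, up to rearranging frequencies. If the widths are $r$ and $s$, then (4) gives
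$$a_i=\frac{mr}{2(m+r)},\qquad b_i=\frac{m_0s}{(n+1)(m_0+s)},\qquad R_i=\frac{a_i}2+\frac{b_i}{n+1}.$$
The widths maximize $a_i+b_i$ subject to $r+s=W$. This is a sum of strictly concave functions of $r$ and of $s$, so both widths are nondecreasing in $W$. ∎

For other coverage patterns, Theorem 6 can fail. The smallest example below has three APs in a row.

**Theorem 10** (Return of the paradox). *Let $N=\infty$. For every $n\ge3$, there is a market in which added bandwidth lowers the revenue of one SP at maximal equilibria. For $n\ge11$, it also lowers social welfare.*

*Proof.* Number the SPs $0,\dots,k$, where $k=n-1$. For $1\le j\le k$, let sub-market $\{j\}$ have size $1$, quantity $a_j$, and density $\alpha_j$. Let $\{0\}$ and each $\{0,j\}$ have size $M$, where $M\to\infty$. Put
$$\zeta=1/\sqrt3,\qquad W=\sqrt3-1,\qquad W'=kW/(k-1),$$
so that $\zeta W=1-\zeta$. Define $\Lambda(u)=\sum_iy_i-(1-\zeta)\sum_{j\ge1}\alpha_j-H(u)$. Equilibrium densities are at most $1/2$ by (4), and for such densities
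$$\Phi=\int\Lambda\,df+\sum_{j\ge1}\big[(1-\zeta)a_j-a_j^2\big]-O(1/M).\tag{23}$$

We first maximize $\Lambda$ when each SP uses one sub-market. Suppose $d$ of the SPs $j\ge1$ use $\{0,j\}$. These SPs and SP 0 all interfere with one another. Dropping any other interference between different SPs gives
$$\Lambda\le\frac{d+1}{2(d+2)}+\frac{k-d}{12}\le\frac14+\frac k{12},$$
where the second inequality is strict for $d\ge2$. The bound is attained, and every maximizer has one of the following types:

- *Type 0:* $y_0=1/2$, and $y_i=\alpha_i=\zeta/2$ for all $i\ge1$.
- *Type $j\ge1$:* $y_0=y_j=1/3$, $\alpha_j=0$, and $y_i=\alpha_i=\zeta/2$ for all other $i$.

Each type occurs, with SP 0 serving $\{0\}$. For fixed totals $y_i$, the function $\Lambda$ is affine in each SP's division among its sub-markets. The types have distinct totals, so the same classification holds when SPs use several sub-markets.

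Each bracket in (23) is maximized at $a_j=\zeta W/2$. The integral and the brackets can be maximized together: at $W$ by using type 0 throughout, and at $W'$ by giving each type $j\ge1$ the width $W'/k$.

As $M\to\infty$, maximal equilibria therefore have $a_j\to\zeta W/2$, and their densities approach the set of maximizers of $\Lambda$ in measure. Type 0 has $\sum_j\alpha_j=k\zeta/2$, and every other type has $\sum_j\alpha_j=(k-1)\zeta/2$. So type 0 occupies all of the band in the limit at $W$, and none of it at $W'$.

The limits of $P$ and $Q$ are the same at both bandwidths. By (5) and the formula for $R_i$ preceding it,
$$R_0'-R_0\to\frac{W'}9-\frac W4,\qquad SW'-SW\to\frac{2W'}9-\frac W4.$$
The first limit is negative for $k\ge2$, and the second for $k\ge10$. ∎

## IV. Numerical Results

Table I compares the two regimes for two SPs with $m_1=m_2=0.2$ and $m_0=0.6$. The entries come from the formulas in [1, Thm. 1] and from (9).

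**Table I.** Market outcomes, in units of $10^{-3}$.

| $W$ | $R_i$, $N=1$ | $R_i$, $N=\infty$ | $CS$, $N=1$ | $CS$, $N=\infty$ | $SW$, $N=1$ | $SW$, $N=\infty$ |
|---|---|---|---|---|---|---|
| 0.05 | 10.0 | 9.8 | 2.0 | 1.8 | 22.0 | 21.4 |
| 0.10 | 16.7 | 15.8 | 5.6 | 3.2 | 38.9 | 34.7 |
| 0.12 | 16.3 | 17.9 | 4.4 | 4.0 | 37.0 | 39.9 |
| 0.15 | 18.0 | 21.1 | 4.8 | 5.4 | 40.9 | 47.5 |
| 0.20 | 21.8 | 25.8 | 6.8 | 8.0 | 50.3 | 59.7 |
| 0.40 | 35.4 | 41.0 | 18.1 | 20.7 | 88.9 | 102.7 |

### A. Equilibrium Quantities

On one channel, the overlap is first served at $W=m_1/2=0.1$. With fine channels, entry occurs at $W=(\sqrt{3/2}-1)m_1\approx0.045$. By Theorem 3, the two SPs enter at the same bandwidth even when $m_1\ne m_2$. In the asymmetric single-channel examples of [1], the smaller SP enters first.

### B. Revenue, Consumer Surplus, and Social Welfare

Between $W=0.10$ and $W=0.12$, all three measures fall on one channel and rise with fine channels. Channelization does not improve welfare at every fixed bandwidth, however. At $W=0.10$, the earlier entry costs about 11% of welfare. At $W=0.20$, welfare is about 19% higher with fine channels.

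## V. Conclusions

With partially overlapping coverage, a band of many open channels behaves differently from a single channel of the same total width. At maximal equilibria of the linear Cournot model, added bandwidth on one channel can lower welfare by a factor approaching $(3n+1)/4$. With fine channels, two SPs separate their traffic on their own, and added bandwidth harms no one. For any number of SPs, fine channels limit the loss of consumer surplus to less than one third. A regulator concerned about the paradox should therefore consider the channel plan together with the amount of spectrum.

These conclusions concern maximal equilibria. We showed that the pooled two-SP equilibrium is unstable once the overlap is served, but not that every adjustment process reaches a maximal one. We also leave open the best rate in Theorem 7, the best constant in Theorem 8, and the worst-case welfare loss with fine channels for three or more SPs.
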